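# A Short Proof of Improved Loss Estimation for a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsuda and Strawderman showed that, for a class of singular value shrinkage estimators of an $n\times m$ normal mean matrix, the unbiased estimator of the Frobenius loss is improved by subtracting or adding a weighted sum of inverse squared singular values. We give one short proof of both results, with the original constants. The matrix calculation reduces to the determinant and the norm of a $2\times2$ triangular matrix. We assume $n-m\ge4$, which follows from the original assumption of finite expectations. The expected change in squared error is then nonpositive, and it is negative at every mean matrix when $m\ge2$. The same theorem covers additional scalar shrinkage and reduced-rank estimators.

## 1 Introduction

Let $X\sim \mathrm N_{n,m}(M,I_n,I_m)$ with $n\ge m$, so that $Z=X-M$ has independent standard normal entries. Write the singular value decomposition as $X=\sum_{i=1}^m\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_m\ge0$. We study estimators of $M$ of the form

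$$\hat M=X+g(X),\qquad g(X)=-\sum_{i=1}^m\frac{r_i}{\sigma_i}\,u_iv_i^\top. \tag{1}$$

The choice $r_i=0$ gives the maximum likelihood estimator, and $r_i=n-m-1$ gives the estimator of Efron and Morris (1972). The quantity to be estimated is the loss $L=\|\hat M-M\|^2$, where norms and inner products are those of Frobenius. A loss estimator $\lambda$ is compared with the unbiased loss estimator $\lambda^{\mathrm U}$ of Stein (1974) through

$$D(M)=\mathrm E_M\big[(\lambda-L)^2-(\lambda^{\mathrm U}-L)^2\big]. \tag{2}$$

We say that $\lambda$ *improves on* $\lambda^{\mathrm U}$ if $D(M)$ is finite and nonpositive for every $M$. The improvement is *strict* if $D(M)<0$ for every $M$. When the risks are finite, $D(M)$ is their difference, so strict improvement implies domination in the usual sense.

Johnstone (1988) found improvements for $m=1$. The main result of Matsuda and Strawderman (2017, Theorems 2 and 3), cited below as MS, extends them to matrices. For constant $r_i$, and assuming that all expectations are finite, it gives the following two improvements.

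*Downward correction.* If $r_i+i$ is nondecreasing and all $c_i$ below are positive, use

$$\lambda=\lambda^{\mathrm U}-\sum_{i=1}^m c_i\sigma_i^{-2},\qquad c_i=\frac4m(n-m-2i-1-2r_i). \tag{3}$$

*Upward correction.* If $r_i$ is nondecreasing and all $c_i$ below are positive, use

$$\lambda=\lambda^{\mathrm U}+\sum_{i=1}^m c_i\sigma_i^{-2},\qquad c_i=\frac4m(2r_i-n+m+3). \tag{4}$$

We replace the finiteness assumption by its consequence $n-m\ge4$ (see Section 5).

MS obtain $\lambda^{\mathrm U}$ from the noncentral joint density of the singular values and vectors, by the method of Sheena (1995). They then combine Johnstone's formula for the risk difference with Stein's formula for the Laplacian of a function of singular values. The resulting divided differences are estimated separately for (3) and (4). Matsuda (2022, Theorem 2.1) gives a short argument by matrix calculus for the maximum likelihood estimator with equal $c_i$. It relies on the correction being a multiple of $\operatorname{tr}(X^\top X)^{-1}$, so it does not cover unequal coefficients.

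Our proof rests on two observations. First, both corrections have the form $\sum_i a_i\sigma_i^{-2}$ with $a_1\le\dots\le a_m$. Second, inserting one off-diagonal entry into a diagonal matrix moves two singular values apart and preserves their product. Together these bound the Laplacian of the correction directly, whatever the signs of the $a_i$. The second observation also yields $\lambda^{\mathrm U}$. We therefore need neither Stein's Laplacian formula, nor derivatives of singular vectors, nor Sheena's method. Apart from standard calculus and linear algebra, the only result quoted without proof is the central Wishart eigenvalue density. It serves only to check that expectations are finite.

Several ingredients come from earlier work. Identity (12) is Johnstone's, and our derivation condenses the one in Fourdrinier and Wells (2012). The basis $u_jv_i^\top$ was used to compute divergences by Candès, Sing-Long and Trzasko (2013). The expression of $g$ through $\nabla\log\sigma_i$ appears in Matsuda (2023, Lemma 4.1). The treatment of the cross terms at the end of our main proof follows MS.

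Section 2 contains two lemmas, and Section 3 derives $\lambda^{\mathrm U}$ from them. Section 4 proves the main theorem and lists its consequences. Section 5 discusses the conditions on the dimensions.

## 2 Preliminaries

Let $\Omega$ be the open set of matrices with $\sigma_1>\dots>\sigma_m>0$. Its complement is the zero set of a nonzero polynomial, and so is null. Each $\sigma_i$ is smooth on $\Omega$, because $\sigma_i^2$ is a simple positive root of the characteristic polynomial of $X^\top X$. All pointwise statements refer to $\Omega$. We write

$$\ell_i=\sigma_i^{-2},\qquad\text{so that}\qquad \ell_1<\dots<\ell_m.$$

### 2.1 Changing one entry

Fix $X\in\Omega$ and extend $u_1,\dots,u_m$ to an orthonormal basis of $\mathbb R^n$. The $nm$ matrices $u_jv_i^\top$ form an orthonormal basis of $\mathbb R^{n\times m}$. A Laplacian at $X$ is thus the sum of the second derivatives in these directions.

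**Lemma 1.** *For small $t$, passing from $X$ to $X+tB$ has the following effect, and leaves the other singular values unchanged.*

*(a) If $B=u_iv_i^\top$, then $\sigma_i$ becomes $\sigma_i+t$.*

*(b) If $B=u_jv_i^\top$ with $j>m$, then $\sigma_i^2$ becomes $\sigma_i^2+t^2$.*

*(c) If $B=u_iv_j^\top$ or $u_jv_i^\top$ with $i<j\le m$, then $\ell_i+\ell_j$ increases by $\ell_i\ell_jt^2$, and $(\ell_i,\ell_j)$ becomes $(\ell_ie^{-\delta},\ell_je^{\delta})$ with $\delta=t^2/(\sigma_i^2-\sigma_j^2)+O(t^4)$.*

*Proof.* In the bases $(u_j)$ and $(v_i)$, we are adding $t$ to one entry of a diagonal matrix. In (a) and (b) the columns stay orthogonal, so their lengths are the singular values. In (c) the only block affected is

$$\begin{pmatrix}\sigma_i&t\\0&\sigma_j\end{pmatrix}$$

or its transpose. Its squared singular values have product $\sigma_i^2\sigma_j^2$ and sum $\sigma_i^2+\sigma_j^2+t^2$. Dividing the sum by the product gives the first claim. Writing them as $\sigma_i^2e^\delta$ and $\sigma_j^2e^{-\delta}$ gives $t^2=(\sigma_i^2-\sigma_j^2)\delta+O(\delta^2)$, and hence the second. □

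Only (a) contributes to first derivatives. Adding the second derivatives of $\log\sigma_i$ over (a), (b) and (c), we obtain

$$\nabla\sigma_i=u_iv_i^\top,\qquad \Delta\log\sigma_i=-\ell_i+(n-m)\ell_i+\sum_{j\ne i}\frac{2}{\sigma_i^2-\sigma_j^2}. \tag{5}$$

### 2.2 Stein's identity

Let $p$ be the density of $X$. For a matrix-valued function $F$, put

$$\mathcal AF=p^{-1}\operatorname{div}(pF)=\operatorname{div}F-\langle Z,F\rangle.$$

Stein's identity reads $\mathrm E_M[\mathcal AF]=0$. Our functions may be singular outside $\Omega$, and Hansen (2018) has stressed that the identity then needs justification. The next lemma supplies it. The use of a one-sided bound with monotone convergence follows his Proposition 1.

Write $f\lesssim w$ if $|f|\le C(1+\|X\|)^qw$ for some constants $C$ and $q$, which may depend on $M$. Put

$$\rho=\min\{\sigma_1-\sigma_2,\ \dots,\ \sigma_{m-1}-\sigma_m,\ \sigma_m,\ (1+\|X\|)^{-1}\},$$

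and note that $1\lesssim\sigma_m^{-1}\le\rho^{-1}$.

**Lemma 2.** *Suppose $n-m\ge4$.*

*(i) Every measurable $f\lesssim\sigma_m^{-3}\rho^{-1}$ is integrable.*

*(ii) If $F$ is $C^1$ on $\Omega$, $\|F\|\lesssim\sigma_m^{-3}$, and $\mathcal AF$ is bounded below by an integrable function, then $\mathrm E_M[\mathcal AF]=0$.*

*Proof.* (i) For $M=0$, the ordered singular values have density proportional to

$$e^{-\sum_i\sigma_i^2/2}\prod_i\sigma_i^{n-m}\prod_{i<j}(\sigma_i^2-\sigma_j^2) \tag{6}$$

(Muirhead, 1982, Corollary 3.2.19). For general $M$ we have $p\le Ce^{-\|X\|^2/4}$. By rescaling, their density is then at most a multiple of (6) with the exponent halved. Now bound $\rho^{-1}$ by the sum of the reciprocals of the terms defining $\rho$. The claim follows because $\sigma_m^4$ and each $\sigma_m^3(\sigma_i-\sigma_{i+1})$ divide the polynomial in (6).

(ii) Let $\chi_\varepsilon=\min\{1,(\rho/\varepsilon-1)_+\}$. It has compact support in $\Omega$ and increases to $1$ there as $\varepsilon\downarrow0$. Singular values are 1-Lipschitz, so $\|\nabla\chi_\varepsilon\|\le4\rho^{-1}\mathbf 1\{\rho\le2\varepsilon\}$ almost everywhere. The field $\chi_\varepsilon pF$ is Lipschitz with compact support, so its divergence has integral zero. Hence

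$$\big|\mathrm E_M[\chi_\varepsilon\mathcal AF]\big|=\big|\mathrm E_M\langle\nabla\chi_\varepsilon,F\rangle\big|\le4\,\mathrm E_M\big[\|F\|\rho^{-1}\mathbf 1\{\rho\le2\varepsilon\}\big].$$

The right side tends to $0$ by (i). By the lower bound and monotone convergence, $\mathrm E_M[\chi_\varepsilon\mathcal AF]\to\mathrm E_M[\mathcal AF]$. □

## 3 The unbiased loss estimator

For (3) and (4), the $r_i$ in (1) are constants. To include the estimators of Section 4.2, we allow each $r_i$ to be a $C^1$ function of $(\sigma_1,\dots,\sigma_m)$ with $r_i\lesssim1$ and $\sigma_i\,\partial r_i/\partial\sigma_i\lesssim1$. This assumption is in force from now on.

**Theorem 1.** *Suppose $n-m\ge4$. Then $\lambda^{\mathrm U}=nm+2\operatorname{div}g+\|g\|^2$ is unbiased for $L$, and*

$$\lambda^{\mathrm U}=nm+\sum_i\Big(r_i^2-2(n-m-1)r_i-2\sigma_i\frac{\partial r_i}{\partial\sigma_i}\Big)\ell_i-4\sum_{i<j}\frac{r_i-r_j}{\sigma_i^2-\sigma_j^2}. \tag{7}$$

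*Proof.* By (5), $g=-\sum_ir_i\nabla\log\sigma_i$, and the product rule with (5) gives (7). The denominators $\sigma_i^2$ and $\sigma_i^2-\sigma_j^2$ are at least $\sigma_m\rho$. So $\lambda^{\mathrm U}$ and $L=\|Z+g\|^2$ are both $\lesssim\sigma_m^{-1}\rho^{-1}$. Expanding $L$ gives

$$\lambda^{\mathrm U}-L=\mathcal A(Z+2g)\lesssim\sigma_m^{-1}\rho^{-1}, \tag{8}$$

which has mean zero by Lemma 2. □

For constant $r_i$, (7) is formula (15) of MS.

## 4 Correcting the unbiased loss estimator

In this section

$$\lambda=\lambda^{\mathrm U}+h,\qquad h=\sum_{i=1}^ma_i\ell_i,$$

where $a_1\le\dots\le a_m$ are constants of arbitrary sign.

### 4.1 Main result

**Lemma 3.** *We have*

$$\Delta h\ge-2(n-m-3)\sum_ia_i\ell_i^2+4\sum_{i<j}a_j\ell_i\ell_j, \tag{9}$$

*with equality if and only if all $a_i$ are equal.*

*Proof.* Apply Lemma 1. For each $i$, the second derivative of $h$ is $6a_i\ell_i^2$ in direction (a), and $-2a_i\ell_i^2$ in each of the $n-m$ directions (b). For $i<j$, in each of the two directions (c), $h$ changes by

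$$a_j\ell_i\ell_jt^2+(a_j-a_i)\ell_i(1-e^{-\delta}).$$

The second derivative there is at least $2a_j\ell_i\ell_j$, with equality exactly when $a_i=a_j$. Summing gives (9). □

**Theorem 2.** *Suppose $n-m\ge4$. Let $a_1\le\dots\le a_m$ have at most $k$ nonzero terms, where $k\ge1$, and suppose that on $\Omega$*

$$|a_i|\le\begin{cases}\dfrac4k\,(n-m-2i-1-2r_i)&\text{if }a_i<0,\\[2mm]\dfrac4k\,(2r_i-n+m+3)&\text{if }a_i>0.\end{cases} \tag{10}$$

*Then $\lambda=\lambda^{\mathrm U}+h$ improves on $\lambda^{\mathrm U}$. The improvement is strict if $m\ge2$ and some $a_i\ne0$.*

*Proof.* Put $J=h^2-2\Delta h-4\langle g,\nabla h\rangle$. By (5), $\langle g,\nabla h\rangle=2\sum_ia_ir_i\ell_i^2$, so Lemma 3 gives

$$J\le h^2+4\sum_ia_i(n-m-3-2r_i)\ell_i^2-8\sum_{i<j}a_j\ell_i\ell_j. \tag{11}$$

Let $d=h^2+2h(\lambda^{\mathrm U}-L)$ be the integrand in (2), and let $F=h\,(Z+2g)+\nabla h$. Then $\|F\|\lesssim\sigma_m^{-3}$. The product rule and (8) give

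$$2\mathcal AF=2h(\lambda^{\mathrm U}-L)+4\langle g,\nabla h\rangle+2\Delta h=d-J.$$

Both $d$ and the right side of (11) are $\lesssim\sigma_m^{-3}\rho^{-1}$. Hence Lemma 2 applies to $F$, and

$$D(M)=\mathrm E_M[J], \tag{12}$$

with both sides finite.

In the last sum of (11), discard the terms with $a_j\ge0$, and use $\sum_{i<j}\ell_i\le(j-1)\ell_j$ for the others. By (10), the resulting coefficient of $\ell_j^2$ outside $h^2$ is at most $-ka_j^2$. The Cauchy–Schwarz inequality now gives

$$J\le\Big(\sum_ia_i\ell_i\Big)^2-k\sum_ia_i^2\ell_i^2\le0.$$

Finally, let $m\ge2$ and let some $a_i$ be nonzero. If the $a_i$ are not all equal, (11) is strict. If they are all equal, the last inequality is strict, because the $\ell_i$ are distinct. In both cases $J<0$ on $\Omega$. □

The main result of MS is the case $k=m$ with equality in (10).

**Corollary 1** (MS, Theorems 2 and 3). *Suppose $n-m\ge4$ and the $r_i$ are constant.*

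*(i) If $r_i+i$ is nondecreasing and $n-m-2i-1-2r_i>0$ for all $i$, then (3) improves on $\lambda^{\mathrm U}$.*

*(ii) If $r_i$ is nondecreasing and $2r_i-n+m+3>0$ for all $i$, then (4) improves on $\lambda^{\mathrm U}$.*

*Both improvements are strict when $m\ge2$.*

*Proof.* Take $k=m$, with $a_i=-c_i$ in (i) and $a_i=c_i$ in (ii). In each case the monotonicity hypothesis says exactly that $a_1\le\dots\le a_m$. □

Part (i) applies to the maximum likelihood estimator when $n\ge3m+2$. Part (ii) applies to the Efron–Morris estimator when $n\ge m+4$, with $c_i=4(n-m+1)/m$.

### 4.2 Scalar shrinkage and rank reduction

**Corollary 2** (cf. MS, Corollary 4). *Suppose $n-m\ge4$ and $s\ge0$, and let $r_i=n-m-1+s\sigma_i^2/\|X\|^2$. Then $\lambda^{\mathrm U}+\frac4m(n-m+1)\sum_i\sigma_i^{-2}$ improves on $\lambda^{\mathrm U}$, strictly when $m\ge2$.*

*Proof.* Since $r_i\ge n-m-1$, condition (10) holds with $k=m$. □

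The reduced-rank estimator of rank $k$, $1\le k\le m$, is (1) with $r_i=0$ for $i\le k$ and $r_i=\sigma_i^2$ for $i>k$.

**Corollary 3** (MS, Theorem 6). *Suppose $n-m\ge\max\{4,2k+1\}$. For the reduced-rank estimator of rank $k$, the loss estimator $\lambda^{\mathrm U}-\frac4k\sum_{i=1}^k(n-m-2i-1)\sigma_i^{-2}$ improves on $\lambda^{\mathrm U}$, strictly when $m\ge2$.*

*Proof.* Put $a_i=-\frac4k(n-m-2i-1)$ for $i\le k$ and $a_i=0$ for $i>k$. This sequence is nondecreasing, satisfies (10), and has $a_1<0$. □

The only further case allowed by MS is $k=1$, $n-m=3$, where the correction is zero.

### 4.3 Equal coefficients

Suppose $n-m\ge4$, and let $a_i=a$ and $r_i=r$ be constant. Identity (12) did not use (10), and (11) is now an equality. With $\eta=2r-n+2m+2$, it becomes

$$J=a(4-a)\sum_{i<j}(\ell_i-\ell_j)^2+a(ma-4\eta)\sum_i\ell_i^2.$$

Thus $\lambda$ improves on $\lambda^{\mathrm U}$ if $4\eta/m\le a<0$ or if $4\le a\le4\eta/m$. The first range is that of Theorem 4(i) of MS. Theorem 4(ii) of the 2017 report allows all $0\le a\le4\eta/m$, which is too wide. Indeed, if $m\ge2$ and $0<\eta<m$, then $a=4\eta/m$ gives $J>0$ on $\Omega$.

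## 5 Concluding remarks

The downward and upward corrections follow from one inequality, (9), which depends only on the order of the coefficients. We close by checking that the two dimension conditions in Corollary 1 lose nothing from the result of MS.

The condition $n-m\ge4$ is implied by their assumption of finite expectations (MS, Section 2.1). In (3) and (4) we have $|h|\ge c_m\sigma_m^{-2}$ with $c_m>0$, so (6) shows that $\mathrm E_0[h^2]=\infty$ whenever $n-m\le3$. In particular, their Corollaries 3 and 4, which display only $n-m\ge2$, require $n-m\ge4$ under that assumption. The assumption cannot simply be omitted. For $r_i=0$ and $n-m\le2$, the other hypotheses of (4) hold, yet at $M=0$ the estimator $\lambda^{\mathrm U}=nm$ has risk $2nm$ and $\lambda$ has infinite risk.

The condition $m\ge2$ is necessary for strictness, as Matsuda (2022, Section 2.3) noted for the maximum likelihood estimator. For $m=1$, both (3) and (4) have $a=4\eta$ in the notation of Section 4.3. Then $J=0$, and the two risks coincide.
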